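# Zero-Norm Distance to Robust Controllability of Linear Systems: O(n log n) Entries Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with $n$ states and at least one input can always be made controllable by changing at most $n$ entries of its system matrices. The new system may, however, be exponentially close to an uncontrollable one. We show that robustness costs at most a logarithmic factor in this worst-case count, provided that any entry may be changed. For every real pair $(A,B)$ and every $\varepsilon>0$, there is a real perturbation with $O(n\log n)$ nonzero entries and $2$-norm at most $\varepsilon$ after which the controllability radius is at least $\varepsilon/n^{C}$. Here $C$ is a large absolute constant, and nothing is assumed about the norm or the spectrum of $A$. A randomized algorithm finds the perturbation with polynomially many exact arithmetic operations. For single-input systems, we prove that the loss of a power of $n$ is unavoidable, and that positions chosen without knowledge of $A$ must number $\Omega(n^2)$ to guarantee a radius proportional to $\varepsilon$. The construction also gives every real matrix of norm at most one polynomially conditioned eigenvectors and inverse-polynomial eigenvalue gaps by changing $O(n\log n)$ entries.

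**Keywords:** Network controllability, sparse perturbations, controllability radius, randomized algorithms, pseudospectra

## I. Introduction

Controllability of a network can often be restored by adjusting a few of its links. How few are needed has been studied for input links [4] and for structured systems [5]. Edge weights have also been designed to meet Gramian-based specifications [6].

For numerically specified systems, Zhang, Xia, Zhan, and Sun [1] introduced the zero-norm distance to controllability (ZNDC). It is the least number of entries of $[A,B]$ whose change yields a controllable pair. They proved that computing it is NP-hard and that it never exceeds $n-\operatorname{rank}B$. They also observed that the changes can be arbitrarily small.

The ZNDC was proposed as a counterpart of the controllability radius (CR), which is the distance from a system to the uncontrollable ones [2], [3]. A designer needs both notions, since a repair is of little use if a minute modeling error undoes it. The results of [1] concern exact ranks and give no estimate of the CR after the repair. That CR can be exponentially small for the pattern behind the bound $n-\operatorname{rank}B$ (Section VI). This raises the question of whether a sparse and small perturbation can make every system *robustly* controllable.

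If all entries are changed, a CR of $\varepsilon/\mathrm{poly}(n)$ follows from volume estimates for neighborhoods of algebraic varieties, in the manner of Demmel [7]. Much more is known about the related task of *pseudospectral shattering*, in which a square matrix is perturbed to obtain separated and well-conditioned eigenvalues. Without a sparsity requirement, polynomial bounds are achieved by random perturbations [8], [9] and by a deterministic algorithm [10].

The closest sparse result is due to Shah, Srivastava, and Zeng [11], who add complex Gaussian noise at uniformly random positions. When the ratio of $\|A\|$ to the noise level is polynomially bounded, they obtain polynomial bounds with $O(n^{1+a})$ entries for fixed $a\in(0,1/2]$. With $O(n\log^6 n)$ entries, their bounds are quasi-polynomial. To our knowledge, no polynomial bound with $n^{1+o(1)}$ entries was available for either task.

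This paper makes three contributions.

- **Upper bound:** When any entry may be changed, $O(n\log n)$ real entries of total norm at most $\varepsilon$ suffice to give a CR of at least $\varepsilon/n^C$. The same number of entries gives shattering with polynomial bounds.
- **Lower bounds:** The number of entries is optimal in the worst case up to the logarithm. With one input, the CR is optimal up to the value of $C$, and the result fails for positions chosen independently of $A$.
- **Algorithm:** The perturbation is found by a randomized algorithm whose number of exact arithmetic operations is polynomial in $n$ and independent of $\varepsilon$ and $\|A\|$.

The main difficulty is that $A-\lambda I$ can have many small singular values throughout a region of the plane, and entries added for one $\lambda$ affect all the others. We handle all $\lambda$ together through a low-dimensional space of matrices that commute with the state matrix up to low rank.

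Several tools are borrowed. The role of the commutant is familiar from Arnold's versal deformations [16]. We also use the randomized range finder [12], leverage-score sampling [13], a moving barrier in the spirit of [14], and regularized determinants as in [15].

Section II states the problem, and Section III develops the linear algebra. Section IV presents the bounds. Section V gives the algorithm and proves the upper bound. An example and conclusions follow.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $e_i$ for the $i$th unit vector. The $2$-norm and the Frobenius norm are $\|\cdot\|$ and $\|\cdot\|_F$. The sum of the moduli of the entries is $\|\cdot\|_1$, and the number of nonzero entries is $\|\cdot\|_0$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$, and $\dagger$ denotes the pseudoinverse. A Gaussian matrix has independent standard normal entries, real or complex as specified. Projectors are orthogonal unless called spectral. Throughout, $n\ge2$ and all implicit constants are absolute.

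## II. Problem Formulation

We study the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},\quad m\ge1 .$$
By [3], its CR with respect to complex perturbations is
$$r_{\bar c}(A,B)=\min_{\lambda\in\mathbb C}\sigma_n([A-\lambda I,\ B]).$$
A lower bound on $r_{\bar c}$ also protects against real or structured modeling errors.

Given a budget $\varepsilon>0$ and a required margin $\rho>0$, the robust form of the ZNDC problem is
$$\begin{aligned}\min_{\Delta A,\ \Delta B\ \text{real}}\quad&\|[\Delta A,\Delta B]\|_0\\ \text{s.t.}\quad&\|[\Delta A,\Delta B]\|\le\varepsilon,\qquad r_{\bar c}(A+\Delta A,B+\Delta B)\ge\rho .\end{aligned}\tag{$\mathcal P$}$$

For a fixed system and sufficiently small $\rho$, the optimal value is the ZNDC. If $(A,B)$ is uncontrollable, feasibility requires $\rho\le\varepsilon$. We seek a bound on the optimal value that holds for all systems when $\rho$ is within a factor $\mathrm{poly}(n)$ of this ceiling.

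## III. Small Singular Values of a Shifted Matrix

For $M\in\mathbb C^{n\times n}$, $\lambda\in\mathbb C$, and $t>0$, put $H=M-\lambda I$ and
$$L_t=t^2(HH^*+t^2I)^{-1},\qquad R_t=t^2(H^*H+t^2I)^{-1},$$
$$N_t=\operatorname{tr}L_t=\operatorname{tr}R_t=\sum_\sigma\frac{t^2}{\sigma^2+t^2},\qquad \nu_t=\#\{\sigma\le t\}.$$
Here $\sigma$ runs over the singular values of $H$. We display the arguments $(M,\lambda)$ when needed. The quantity $N_t$ is nondecreasing in $t$, and
$$\nu_t\le2N_t,\qquad \sum_{\sigma>t}t^2/\sigma^2\le2N_t.\tag{1}$$

**Definition 1.** The matrix $M$ is *$(t,d)$-regular* if $N_t(M,\lambda)\le d$ for every $\lambda\in\mathbb C$.

The first lemma reduces statements about all $\lambda$ to polynomially many points, regardless of $\|A\|$.

**Lemma 1.** For every $A$ and $\delta\in(0,1)$, there is a set $\Lambda\subset\mathbb C$ of size $(n/\delta)^{O(1)}$ with the following property. For each $\lambda\in\mathbb C$ there is $\mu\in\Lambda$ such that
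$$\|L_t(M,\lambda)-L_t(M,\mu)\|\le\delta,\qquad\|R_t(M,\lambda)-R_t(M,\mu)\|\le\delta$$
whenever $\|M-A\|\le1$ and $\delta\le t\le1$.

**Proof.** The projector onto the range of $\begin{bmatrix}M-\lambda I\\ tI\end{bmatrix}$ has diagonal blocks $I-L_t$ and $R_t$. Moreover,
$$\begin{bmatrix}M-\lambda I\\ tI\end{bmatrix}=W\begin{bmatrix}A-\lambda I\\ I\end{bmatrix},\qquad W=\begin{bmatrix}I&M-A\\0&tI\end{bmatrix},\qquad\|W\|\|W^{-1}\|\le4/\delta .$$
For two subspaces of equal dimension, the distance between their projectors is the largest distance from a unit vector of one subspace to the other subspace. Hence $W$ increases this distance by a factor of at most $4/\delta$. It therefore suffices to approximate the projector $\Pi(\lambda)$ onto the range of $\begin{bmatrix}A-\lambda I\\ I\end{bmatrix}$ within $\delta^2/4$.

The real and imaginary parts of the entries of $\Pi(\lambda)$ lie in $[-1,1]$. They are ratios of polynomials of degree $O(n)$ in $(\operatorname{Re}\lambda,\operatorname{Im}\lambda)$, with a positive denominator. Comparing each of them with the multiples of $\delta^2/(16n)$ in $[-1,1]$ gives $O(n^3/\delta^2)$ polynomials.

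By [17], $s$ real polynomials of degree at most $D$ in two variables realize $O(s^2D^2)$ sign vectors in $\{-,0,+\}^s$. Let $\Lambda$ contain one point for each realized sign vector. Two points with the same sign vector satisfy $\|\Pi(\lambda)-\Pi(\mu)\|\le2n\sqrt2\,\delta^2/(16n)\le\delta^2/4$. $\square$

Let $U$ and $V$ be matrices with $n$ rows. Let $P$ and $Q$ project onto the orthogonal complements of their respective ranges. Define
$$\mathcal Z(M,U,V)=\{Z\in\mathbb C^{n\times n}:\ P(MZ-ZM)Q=0\}.$$

**Lemma 2.** The space $\mathcal Z(M,U,V)$ contains every $Z$ such that $P(M-\lambda I)Z=0$ and $Z(M-\lambda I)Q=0$ for some $\lambda$. If $M$ is $(t,d)$-regular and $U,V$ have at most $k$ columns each, its dimension is at most $n(2k+d)$.

**Proof.** The first claim follows from $MZ-ZM=HZ-ZH$.

The matrices $W$ with $PWQ=0$ form a space of dimension at most $2nk$. The kernel of $Z\mapsto MZ-ZM$ has dimension $\sum\min(n_a,n_b)$. This sum runs over ordered pairs of Jordan blocks with the same eigenvalue, and $n_a,n_b$ are their sizes. Regularity implies that each eigenvalue has at most $d$ blocks. Thus the kernel has dimension at most $nd$. $\square$

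The next lemma is the basis of the construction. It provides one set of weights, of total $O(nd)$, that serves every $\lambda$.

**Lemma 3.** Let $M$ be $(t,d)$-regular with $d\ge1$. Let $U,V$ be independent complex Gaussian $n\times k$ matrices, where $k=\lceil22d\rceil$. Let $\tau_{ij}$ be the squared Frobenius norm of the projection of $e_je_i^{\intercal}$ onto $\mathcal Z=\mathcal Z(M,U,V)$. Then $\sum_{i,j}\tau_{ij}\le47nd$, and for every $\lambda$,
$$\mathbb E\sum_{i,j}\min\{\tau_{ij},\,(L_t)_{ii}(R_t)_{jj}\}\ge\nu_t^2/16 .$$

**Proof.** The sum of the $\tau_{ij}$ equals $\dim\mathcal Z$, so the first claim follows from Lemma 2.

Fix $\lambda$ with $\nu=\nu_t\ge1$. Split a singular value decomposition as
$$H=X_1\Sigma_1Y_1^*+X_2\Sigma_2Y_2^*,$$
where $\Sigma_1$ contains the $\nu$ singular values that are at most $t$. The matrices $G_1=X_1^*U$ and $G_2=X_2^*U$ are independent and Gaussian. Following the range-finder calculation of [12], set
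$$\widetilde Y=Y_1+Y_2\Sigma_2^{-1}G_2G_1^\dagger\Sigma_1 .$$
Then $H\widetilde Y=UG_1^\dagger\Sigma_1$ almost surely, so $PH\widetilde Y=0$. The complex inverse Wishart mean is $\mathbb E(G_1G_1^*)^{-1}=I/(k-\nu)$. Together with (1), this gives
$$\mathbb E\|\widetilde Y\|_F^2=\nu+\frac{\|\Sigma_2^{-1}\|_F^2\|\Sigma_1\|_F^2}{k-\nu}\le\nu+\frac{2d\nu}{20d}=1.1\,\nu .$$
Applying the same construction to $H^*$ and $V$ gives a matrix $\widetilde X$, independent of $\widetilde Y$, with $\widetilde X^*HQ=0$ and $\mathbb E\|\widetilde X\|_F^2\le1.1\,\nu$.

Denote the columns of $Y_1,X_1,\widetilde Y,\widetilde X$ by $y_a,x_b,\tilde y_a,\tilde x_b$. By Lemma 2, $\tilde y_a\tilde x_b^*\in\mathcal Z$. Its inner product with $y_ax_b^*$ equals one. Therefore
$$\mathbb E\sum_{a,b}\operatorname{dist}(y_ax_b^*,\mathcal Z)^2\le\mathbb E\|\widetilde Y\|_F^2\|\widetilde X\|_F^2-\nu^2\le0.21\,\nu^2.\tag{2}$$

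Let $J$ be the $n^2\times\nu^2$ matrix whose orthonormal columns are the vectorized $y_ax_b^*$, and let $\Pi$ project onto $\mathcal Z$. Let $a_{ij}$ and $\omega_{ij}$ be the norms of the rows of $J$ and $(I-\Pi)J$ indexed by $(j,i)$. Then
$$\sum_{i,j}a_{ij}^2=\nu^2,\qquad a_{ij}^2=\|e_i^{\intercal}X_1\|^2\|e_j^{\intercal}Y_1\|^2\le4(L_t)_{ii}(R_t)_{jj}.$$
The corresponding row of $\Pi J$ has norm at most $\sqrt{\tau_{ij}}$. Thus $a_{ij}\le\sqrt{\tau_{ij}}+\omega_{ij}$, which implies
$$\min\{\tau_{ij},a_{ij}^2\}\ge a_{ij}^2/2-\omega_{ij}^2 .$$
By (2), $\mathbb E\sum\omega_{ij}^2\le0.21\,\nu^2$. The expectation in the lemma is therefore at least $\frac14(0.5-0.21)\nu^2\ge\nu^2/16$. $\square$

## IV. Upper and Lower Bounds

**Theorem 1 (upper bound).** There is an absolute constant $C$ with the following property. For all $n\ge2$, $m\ge1$, $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $\varepsilon>0$, there are real $\Delta A,\Delta B$ such that
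$$\|[\Delta A,\Delta B]\|_0\le Cn\ln n,\qquad\|[\Delta A,\Delta B]\|\le\varepsilon,\qquad r_{\bar c}(A+\Delta A,B+\Delta B)\ge\varepsilon n^{-C}.$$
Algorithm 1 finds such a perturbation with probability at least $3/5$. It uses $n^{O(1)}$ exact arithmetic operations, square roots, comparisons, and uniform or normal random samples.

**Corollary 1.** There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{n\times n}$, $\|A\|\le1$, and $0<\varepsilon\le1$. There is a real $\Delta$ with $\|\Delta\|_0\le Cn\ln n$ and $\|\Delta\|\le\varepsilon$ such that

1. the eigenvalues of $A+\Delta$ are at mutual distance at least $\varepsilon^2n^{-C}$;
2. $A+\Delta$ has an eigenvector matrix of condition number at most $n^C/\varepsilon$.

Both statements are proved in Section V. We first show how far Theorem 1 can be improved.

**Theorem 2 (lower bounds).**

1. If $A=0$ and $B=0$, every perturbation that gives controllability has at least $n$ nonzero entries.
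2. If also $m=1$ and $n>4$, every perturbation of norm at most $\varepsilon$, sparse or not, gives a CR of at most $2\varepsilon/\sqrt{n-4}$.
3. Let $D\ge1$, and let the integer $q\ge1$ satisfy $(2D)^q\le n/32$. For every $S\subseteq[n]^2$ with $|S|\le Dn$, there is $A\in\{0,1\}^{n\times n}$ with $\|A\|=1$ such that
$$r_{\bar c}(A+\Delta A,\,b)\le2\varepsilon^{q+1}$$
for all $\varepsilon\le1/2$, all $\Delta A$ supported on $S$ with $\|\Delta A\|\le\varepsilon$, and all $b\in\mathbb R^n$. For a random set $S$ of size at most $Dn$, some fixed $A$ has this property with probability at least $1/2$.

**Proof.** (1) The PBH test at $\lambda=0$ requires every row of the perturbation to be nonzero.

(2) Let $(A',b')$ be controllable, with $\|[A',b']\|\le\varepsilon$ and CR equal to $\rho$. The polynomial vector
$$v(\lambda)=\begin{bmatrix}v_0(\lambda)\\ \det(\lambda I-A')\end{bmatrix},\qquad v_0(\lambda)=\operatorname{adj}(\lambda I-A')\,b',$$
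consists of the signed maximal minors of $[A'-\lambda I,b']$. It has degree $n$, never vanishes, and spans the kernel of that matrix.

Let $v'_\perp$ be the part of the derivative $v'$ orthogonal to $v$. The Laplacian of $\ln\|v\|$ is $2\|v'_\perp\|^2/\|v\|^2$. Green's formula gives
$$\int_{\mathbb C}\frac{\|v'_\perp\|^2}{\|v\|^2}\,d^2\lambda=\pi n .$$
Differentiating the kernel equation yields $[A'-\lambda I,b']\,v'_\perp=v_0$. Hence the integrand is everywhere at most $\rho^{-2}$.

For $|\lambda|>2\varepsilon$, we have $\sigma_n([A'-\lambda I,b'])\ge|\lambda|/2$ and $\|v_0\|/\|v\|\le2\varepsilon/|\lambda|$. There the integrand is at most $16\varepsilon^2/|\lambda|^4$. Integrating the two estimates gives $n\le4\varepsilon^2/\rho^2+4$.

(3) Choose independently a uniform permutation $\pi$ of $[n]$ and a uniform two-element set $J\subset[n]$. Put
$$A=\sum_{j\notin J}e_{\pi(j)}e_j^{\intercal}.$$
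Form a digraph on $[n]$ with an arc $c\to c'$ whenever $(\pi(c),c')\in S$.

Suppose that some walk of length between $1$ and $q$ starts and ends in $J$. A shortest such walk $c_0,\dots,c_h$ has distinct vertices $c_0,\dots,c_{h-1}$. There are at most $(Dn)^h$ choices for the positions in $S$ that it uses. Given these and $c_0$, the required values of $\pi$ occur with probability at most $(2/n)^h$.

If $c_0=c_h$, then $c_0$ is determined by the positions and lies in $J$ with probability $2/n$. Otherwise, there are at most $n$ choices for $c_0$, and $J=\{c_0,c_h\}$ with probability $2/(n(n-1))$. Such a walk therefore exists with probability at most
$$\frac4{n-1}\sum_{h=1}^q(2D)^h\le\frac{16(2D)^q}{n}\le\frac12 .$$

Assume that there is none. Define $E$ by $E_{cc'}=(\Delta A)_{\pi(c),c'}$, and let $\bar J=[n]\setminus J$. After row and column permutations, $A+\Delta A$ becomes
$$\begin{bmatrix}E_{JJ}&E_{J\bar J}\\E_{\bar JJ}&I+E_{\bar J\bar J}\end{bmatrix}.$$
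The Schur complement of the lower right block is
$$E_{JJ}-\sum_{s\ge0}E_{J\bar J}(-E_{\bar J\bar J})^sE_{\bar JJ}.$$
Every term with at most $q$ factors vanishes, because there is no corresponding walk. The Schur complement thus has norm at most $2\varepsilon^{q+1}$.

Testing on the two-dimensional space of vectors $(y,\,-(I+E_{\bar J\bar J})^{-1}E_{\bar JJ}y)$ gives $\sigma_{n-1}(A+\Delta A)\le2\varepsilon^{q+1}$. The span of the last two left singular vectors contains a unit vector orthogonal to $b$, which proves the bound on the CR. The claim for random $S$ follows by averaging. $\square$

**Remark 1.** For positions chosen independently of $A$ and $n\ge64$, part (3) shows that more than $n^2/64$ entries are needed to guarantee a single-input CR proportional to $\varepsilon$. With $O(n\log n)$ such positions, the guarantee is at best $\varepsilon^{\Omega(\log n/\log\log n)}$ for $\varepsilon\le1/2$. Uniform sampling of positions therefore cannot prove Theorem 1.

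## V. Algorithm

Dividing $(A,B)$ by $\varepsilon$, we assume from now on that $\varepsilon=1$. The algorithm has three stages. The first adds entries one at a time until the state matrix is $(t,O(\log n))$-regular for an inverse-polynomial $t$. The second selects $O(n\log n)$ positions that act on all remaining approximate eigenvectors. The third assigns random weights to those positions.

### A. Reducing the number of small singular values

Fix $K=10^5$ and define the potential
$$F_t(M,\lambda)=\ln\frac{\det(HH^*+K^2t^2I)}{\det(HH^*+t^2I)}=2\int_t^{Kt}N_s\,\frac{ds}s .$$

**Lemma 4.** The function $F_t$ is nondecreasing in $t$. It satisfies
$$\tfrac34N_{Kt}\le F_t\le2(\ln K)N_{Kt},\tag{3}$$
$$F_{te^\gamma}-F_t\ge\tfrac\gamma3\,(N_{Kt}-\nu_t)\qquad(0\le\gamma\le\tfrac14).\tag{4}$$

**Proof.** The lower bound in (3) follows from $\ln x\ge1-1/x$, applied to each singular value. The upper bound follows from the integral formula.

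The derivative of $F_s$ with respect to $\ln s$ is $2\sum_\sigma h_\sigma(s)$, where
$$h_\sigma(s)=\frac{(K^2-1)s^2\sigma^2}{(\sigma^2+K^2s^2)(\sigma^2+s^2)}\ge0 .$$
For $t\le s\le te^\gamma$ and $\sigma>t$,
$$h_\sigma(s)\ge e^{-2\gamma}h_\sigma(t)\ge0.6\cdot\frac38\cdot\frac{K^2t^2}{\sigma^2+K^2t^2}.$$
The last fractions, summed over $\sigma>t$, give at least $\max\{0,N_{Kt}-\nu_t\}$. Integration proves (4). $\square$

The following operation changes one entry of a real matrix $M$. Its parameters are $t>0$ and $d\ge1$.

> **Step$(M,t,d)$**
>
> 1. Draw $U,V$ and compute the $\tau_{ij}$ as in Lemma 3. Abort if $\sum\tau_{ij}>47nd$.
> 2. Add a common constant to all $\tau_{ij}$ to obtain weights $w_{ij}$ with sum $48nd$.
> 3. Draw $(i,j)$ with probability $w_{ij}/(48nd)$, and independently draw $\xi$ uniformly from $[-1,1]$.
> 4. Return $M^+=M+t\,\xi\,w_{ij}^{-1/2}\,e_ie_j^{\intercal}$.

Since $w_{ij}\ge1/n$, we always have $\|M^+-M\|\le t\sqrt n$.

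**Lemma 5.** There is an absolute constant $C_1$ such that the following holds. If $M$ is $(Kt,d)$-regular, the step does not abort, and for every $\lambda$,
$$\mathbb E\exp\frac{F_t(M^+,\lambda)-F_t(M,\lambda)}4\le1+\frac1{48nd}\left(\frac{d^2}{K^2}+C_1d-\frac{\nu_t(M,\lambda)^2}{960}\right).$$

**Proof.** The matrix $M$ is also $(t,d)$-regular, so Lemma 3 applies and the step does not abort.

We first show that, for a suitable $C_1$, all $\zeta\in\mathbb C$, and all $\kappa\ge0$,
$$\mathbb E_\xi\,(|1+\xi\zeta|^2+\xi^2\kappa)^{-1/3}\le1+C_1|\zeta|^2-\tfrac1{45}\min\{\kappa,1\}.\tag{5}$$
By monotonicity, assume that $\kappa\le1$.

If $|\zeta|\ge1/2$, the left side is at most $2^{2/3}\,\mathbb E|\xi+\operatorname{Re}(1/\zeta)|^{-2/3}\le3\cdot2^{2/3}<5$. So (5) holds when $C_1\ge17$.

If $|\zeta|<1/2$, put $u=|1+\xi\zeta|^2-1$. Then $-3/4\le u\le5/4$, $|u|\le3|\zeta|$, and $\mathbb Eu\ge0$. The derivative of $x^{-1/3}$ is at most $-1/15$ on $(0,13/4]$. Hence
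$$(1+u+\xi^2\kappa)^{-1/3}\le1-u/3+O(u^2)-\xi^2\kappa/15 .$$
Taking expectations proves (5).

Next we compute the effect of one entry. For $s>0$, put $G_s=H^*(HH^*+s^2I)^{-1}$. Then $\|G_s\|_F^2\le N_s/s^2$, and
$$\det(HH^*+s^2I)=\det\begin{bmatrix}sI&H\\-H^*&sI\end{bmatrix},\qquad\begin{bmatrix}sI&H\\-H^*&sI\end{bmatrix}^{-1}=\begin{bmatrix}L_s/s&-G_s^*\\G_s&R_s/s\end{bmatrix}.$$
Adding a real number $z$ to $H_{ij}$ is an update of rank at most two of this block matrix. By the matrix determinant lemma, it multiplies the determinant by
$$D_s=|1+z(G_s)_{ji}|^2+z^2(L_s)_{ii}(R_s)_{jj}/s^2 .$$

Substitute $z=t\xi/\sqrt{w_{ij}}$. At scale $Kt$, the weights cancel in the expectation, and
$$\mathbb ED_{Kt}\le1+\frac1{48nd}\cdot\frac{N_{Kt}+N_{Kt}^2}{3K^2}\le1+\frac1{48nd}\cdot\frac{d^2}{K^2}.$$
At scale $t$, apply (5) with $\zeta=t(G_t)_{ji}/\sqrt{w_{ij}}$ and $\kappa=(L_t)_{ii}(R_t)_{jj}/w_{ij}$. Since $w_{ij}\ge\tau_{ij}$, Lemma 3 gives
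$$\begin{aligned}\mathbb ED_t^{-1/3}&\le1+\frac1{48nd}\Big(C_1N_t-\frac1{45}\,\mathbb E\sum_{i,j}\min\{w_{ij},(L_t)_{ii}(R_t)_{jj}\}\Big)\\&\le1+\frac1{48nd}\Big(C_1d-\frac{\nu_t^2}{720}\Big).\end{aligned}$$
The exponential in the lemma equals $(D_{Kt}/D_t)^{1/4}$. By the weighted arithmetic–geometric mean inequality, this is at most $\frac14D_{Kt}+\frac34D_t^{-1/3}$. The two estimates finish the proof. $\square$

We iterate the step while lowering both the scale $t_s$ and a barrier $\beta_s$. Set
$$\gamma=\frac1{4Kn},\qquad\alpha=\frac1{24\ln K},\qquad\beta_0=4n\ln K,\qquad\bar T=\Big\lceil\frac{\ln\beta_0}{\alpha\gamma}\Big\rceil,$$
$$\beta_s=\beta_0e^{-\alpha\gamma s},\qquad t_s=\frac{e^{-\gamma s}}{2K\sqrt n\,\bar T},\qquad\delta=t_{\bar T}.$$
Then $n\le\bar T=O(n\log n)$ and $\delta\le1/(40n)$. Also $\delta\ge n^{-O(1)}$, because $e^{-\gamma\bar T}\ge e^{-\gamma}\beta_0^{-1/\alpha}$.

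Let $\Lambda$ be the set given by Lemma 1 for $A$ and $\delta$. It has size $n^{O(1)}$ and is used only in the analysis. Choose an absolute constant $C_2$ so large that $\beta_*=C_2\ln n$ satisfies
$$\beta_*\ge C_1K^2,\qquad(2\bar T+1)\,|\Lambda|\,e^{-\beta_*/10}\le1/10.\tag{6}$$
Let $T$ be the first index with $\beta_T<\beta_*$. Since $\beta_{\bar T}\le1$, we have $T\le\bar T$. Define
$$M_0=A,\qquad M_{s+1}=\mathrm{Step}(M_s,\,t_{s+1},\,2\beta_s)\qquad(0\le s<T).\tag{7}$$
All these matrices satisfy $\|M_s-A\|\le\bar T t_0\sqrt n\le1/2$.

**Proposition 1.** With probability at least $9/10$, no step in (7) aborts and $M_T$ is $(t_T,2\beta_*)$-regular.

**Proof.** If $T=0$, then $N_t\le n\le\beta_0<\beta_*$ and there is nothing to prove. Suppose that $T\ge1$, and put
$$\Psi_s=\sum_{\mu\in\Lambda}\exp\frac{F_{t_s}(M_s,\mu)-\beta_s}4 .$$
By (3), $F_{t_0}\le\beta_0/2$. Thus $\Psi_0\le|\Lambda|e^{-\beta_*/10}$.

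If $\Psi_s\le1$, then $F_{t_s}(M_s,\mu)\le\beta_s$ on $\Lambda$. By (3) and Lemma 1,
$$N_{Kt_s}(M_s,\lambda)\le\tfrac43\beta_s+n\delta\le2\beta_s\qquad\text{for all }\lambda\in\mathbb C.\tag{8}$$

Condition on a history with $s<T$ and $\Psi_s\le1$. Write $t=t_{s+1}$ and $d=2\beta_s$. By (8), Lemma 5 applies to the next step. Fix $\mu\in\Lambda$, and let
$$x=\nu_t(M_s,\mu)/d,\qquad y=N_{Kt}(M_s,\mu)/d .$$
Since $d\ge C_1K^2$, Lemma 5 gives
$$\ln\mathbb E\,e^{F_t(M_{s+1},\mu)/4}\le\frac{F_t(M_s,\mu)}4+\frac d{48n}\Big(\frac2{K^2}-\frac{x^2}{960}\Big).\tag{9}$$

**Case I:** $F_t(M_s,\mu)\ge\beta_s/2$. Then $y\ge1/(8\ln K)$ by (3). By (4), the right side of (9) is at most
$$\frac{F_{t_s}(M_s,\mu)}4+\frac d{48n}\Big(\frac2{K^2}+\frac xK-\frac{x^2}{960}-\frac yK\Big).$$
We have $x/K-x^2/960\le240/K^2$. Our choice of $K$ also gives $242/K^2\le1/(16K\ln K)$. The second summand above is therefore at most
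$$-\frac d{768\,nK\ln K}=-\frac{\alpha\gamma\beta_s}4\le-\frac{\beta_s-\beta_{s+1}}4 .$$
So the contribution of $\mu$ to $\Psi$ does not increase in expectation.

**Case II:** $F_t(M_s,\mu)<\beta_s/2$. Since $d\le8n\ln K$, the last summand in (9) is at most $\ln2$. Moreover, $\beta_{s+1}\ge0.9\beta_s$. The expected contribution of $\mu$ to $\Psi_{s+1}$ is thus at most $2e^{-\beta_s/10}\le2e^{-\beta_*/10}$.

Combining the cases, the conditional expectation of $\Psi_{s+1}$ is at most $\Psi_s+2|\Lambda|e^{-\beta_*/10}$. Stop the process when $\Psi_s$ first exceeds $1$, or at time $T$. By (6), the stopped value has expectation at most $1/10$. Markov's inequality shows that $\Psi_s\le1$ throughout with probability at least $9/10$. On that event, (8) at $s=T$ gives the conclusion. $\square$

### B. Selecting the remaining positions

Write $M=M_T$, $t=t_T$, $d=2\beta_*$, and $\Gamma=112n^4$. For $b\in\mathbb R^n$, let $P_b$ project onto the orthogonal complement of $b$.

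**Proposition 2.** Suppose that $M$ is $(t,d)$-regular, and fix $b\in\mathbb R^n$. With $n^{O(1)}$ operations one can compute a random set $S_0\subseteq[n]^2$ of size $O(nd)$ that has the following property with probability at least $9/10$. For every $\lambda\in\mathbb C$ and every $Z\in\mathbb C^{n\times n}$ with $\|Z\|_F=1$, the inequalities
$$\|P_b(M-\lambda I)Z\|_F\le t/\Gamma,\qquad\|Z(M-\lambda I)\|_F\le t/\Gamma\tag{10}$$
imply $\max_{(i,j)\in S_0}|Z_{ji}|\ge1/\Gamma$.

**Proof.** Put $k=\lceil16d\rceil$. If $k\ge n$, take $S_0=[n]^2$. Otherwise, draw real Gaussian $n\times k$ matrices $U,V$, and let
$$\mathcal Z=\mathcal Z(M,[U,b],V),$$
with associated projectors $P,Q$. By Lemma 2, $p_0=\dim\mathcal Z=O(nd)$.

*Choice of $S_0$.* We use the standard volume-increasing selection, as in [19]. Form an $n^2\times p_0$ matrix whose columns are an orthonormal basis of $\mathcal Z$. Choose $p_0$ rows greedily, each farthest from the span of those already chosen. Each of these distances is at least $1/n$, so the selected minor has modulus at least $n^{-p_0}$.

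Express all rows in terms of the selected ones. If some coefficient has modulus greater than $2$, exchange the corresponding rows. By Cramer's rule, this more than doubles the modulus of the minor. That modulus never exceeds $1$, so there are $O(p_0\log n)$ exchanges.

Let $S_0$ consist of the pairs $(i,j)$ for which row $(j,i)$ is finally selected. Then
$$\|Z'\|_F\le2n^3\max_{(i,j)\in S_0}|Z'_{ji}|\qquad(Z'\in\mathcal Z).\tag{11}$$

*A bound uniform in $\lambda$.* We use the following Gaussian estimate [18, Theorem II.13]. For a real Gaussian $a\times a'$ matrix with $a\ge a'$, each of the bounds
$$\sigma_{\max}\le\sqrt a+\sqrt{a'}+s,\qquad\sigma_{\min}\ge\sqrt a-\sqrt{a'}-s$$
fails with probability at most $e^{-s^2/2}$.

For $\mu\in\Lambda$, consider the left singular vectors of $M-\mu I$ whose singular values are at most $t$. Let $X_\mu$ be a real orthonormal basis of the span of their real and imaginary parts. By (1), it has at most $4d$ columns. Taking $s=\sqrt d$, we obtain
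$$\|U\|\le3\sqrt n,\qquad\sigma_{\min}(U^{\intercal}X_\mu)\ge1\quad(\mu\in\Lambda).$$
Require the analogous bounds for $V$ and the right singular vectors as well. By (6), the total failure probability is at most $2(|\Lambda|+1)e^{-d/2}\le1/10$.

Assume that all these bounds hold. Let $x$ be a unit vector with $x^*U=0$. Write $x=x_1+x_2$, with $x_1$ in the complex range of $X_\mu$ and $x_2$ orthogonal to it. Then
$$\|x_1\|\le\|x_1^*U\|=\|x_2^*U\|\le3\sqrt n\,\|x_2\| .$$
Thus $\|x_2\|^2\ge1/(10n)$, and $x^*(I-L_t(M,\mu))x\ge1/(20n)$ for every $\mu\in\Lambda$. By Lemma 1, $x^*(I-L_t(M,\lambda))x\ge1/(40n)$ for every $\lambda\in\mathbb C$. Since $I-L_t\preceq HH^*/t^2$, it follows that $\|x^*H\|\ge t/(7\sqrt n)$.

The same reasoning applies on the right. Consequently, for every $\lambda$, all nonzero singular values of $PH$ and $HQ$ are at least $t/(7\sqrt n)$.

*Conclusion.* Let $Z$ satisfy (10). Let $\Pi_1$ and $\Pi_2$ project onto $\ker(PH)$ and $\ker(QH^*)$. By Lemma 2, $Z'=\Pi_1Z\Pi_2$ lies in $\mathcal Z$. Using $P=PP_b$, we get
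$$\|Z-Z'\|_F\le\frac{7\sqrt n}t\big(\|PHZ\|_F+\|ZHQ\|_F\big)\le\frac{14\sqrt n}\Gamma\le\frac1{8n^3}.$$
Now (11) gives
$$\max_{(i,j)\in S_0}|Z_{ji}|\ge\frac7{16n^3}-\frac1{8n^3}\ge\frac1\Gamma .\qquad\square$$

### C. Assigning the weights

Random real weights avoid the zeros of a nonzero polynomial. We need them to stay a definite distance from its complex zeros.

**Lemma 6.** Let $f$ be a nonzero polynomial on $\mathbb C^p$ of degree at most $D$, where $D\ge1$. Let $g$ be a real Gaussian vector. With probability at least $9/10$, $f(g+z)\ne0$ for all $z\in\mathbb C^p$ with $\|z\|_1\le r_0:=1/(1000D^2p^2)$.

**Proof.** The real zeros of $f$ form a null set. Call $x\in\mathbb R^p$ bad if $f(x)\ne0$ but $f(x+z)=0$ for some $\|z\|_1\le r_0$.

Fix a bad $x$ and a corresponding $z$. Expand $f(x+\cdot)=\sum_jf_j$ into homogeneous parts. Some $j\ge1$ satisfies $|f_j(z)|\ge2^{-j}|f(x)|$. Let $m_j$ be the maximum of $|f_j|$ on $[-1,1]^p$. By the polarization formula, the symmetric $j$-linear form of $f_j$ has modulus at most $j^jm_j/j!\le e^jm_j$ on tuples of coordinate vectors. Hence $|f_j(z)|\le(er_0)^jm_j$.

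We use the Remez inequality of Brudnyi and Ganzburg [20]. For a real polynomial $h$ of degree at most $j$, a convex body $\mathcal K\subset\mathbb R^p$, and a measurable $\mathcal E\subseteq\mathcal K$ of positive volume, it states that
$$\sup_{\mathcal K}|h|\le\big(4p\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal E\big)^j\sup_{\mathcal E}|h| .$$
Apply this to the real part of a suitable unimodular multiple of $f_j$. For $u$ uniform on $[-1,1]^p$, with probability at least $1/2$,
$$|f_j(u)|\ge(9p)^{-j}m_j\ge(49pr_0)^{-j}|f(x)| .$$
Factor $f(x+su)/f(x)=\prod_a(1-s/s_a)$. Its coefficient of $s^j$ is $f_j(u)/f(x)$, and has modulus at most $(D/\min_a|s_a|)^j$. On the event above, there is therefore a root with $|s_a|\le49pr_0D$.

On the other hand, fix $u\ne0$ in the cube. Consider a line parallel to $u$ on which $f$ is not identically zero. The points $x$ of this line for which $f(x+su)$ has such a root lie in at most $D$ intervals. Each has length at most $98p^{3/2}r_0D$. The one-dimensional normal density is below $1/2$, so these points have Gaussian measure at most $49p^{3/2}r_0D^2$.

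By Fubini's theorem, $\Pr(g\text{ is bad})\le98p^{3/2}r_0D^2\le1/10$. $\square$

> **Algorithm 1: a sparse perturbation with a guaranteed CR**
>
> 1. Divide $A$ and the first column $b$ of $B$ by $\varepsilon$.
> 2. Run (7) to obtain $M=M_T$, and put $t=t_T$.
> 3. Compute $S_0$ as in Proposition 2, and set
> $$S=S_0\cup\{(i+1,i):i<n\}\cup\{(i,n+1):i\in[n]\}.$$
> 4. Put $p=|S|$, $\eta=t/(4\Gamma)$, and $h=\eta/(20p)$. Draw $E_0\in\mathbb R^{n\times(n+1)}$ with independent $\mathcal N(0,h^2)$ entries on $S$ and zeros elsewhere.
> 5. Return $\varepsilon([M-A,0]+E_0)$ as the perturbation of the state matrix and the first input column.

**Proof of Theorem 1.** The parameters of (7) depend only on $n$. Each of its $O(n\log n)$ steps computes the projector onto the kernel of an $n^2\times n^2$ matrix. Together with Proposition 2, this gives the operation count.

Assume that the conclusions of Propositions 1 and 2 hold. The perturbation then has at most $T+p=O(n\log n)$ nonzero entries.

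Let $\mathcal V$ be the space of complex $n\times(n+1)$ matrices supported on $S$. For $E\in\mathcal V$, let $f(E)$ be the determinant of the controllability matrix of $[M,b]+E$. Its degree is at most $n(n+1)/2\le n^2$. It is not the zero polynomial. Indeed, set the subdiagonal entries and entry $(1,n+1)$ of $E$ equal to $z$, and set the rest to zero. The leading term of $f$ is then $z^{n(n+1)/2}$.

Put $r=h/(1000n^4p^2)$. By Markov's inequality, $\|E_0\|\le\|E_0\|_1\le\eta/2$ with probability at least $9/10$. By Lemma 6, with probability at least $9/10$,
$$[M,b]+E\ \text{ is controllable for all }E\in\mathcal V\text{ with }\|E-E_0\|_1\le r.\tag{12}$$
All four events hold together with probability at least $3/5$, and we assume them. The normalized perturbation has norm at most $1/2+\eta/2\le1$.

Fix $\lambda\in\mathbb C$, and define $\varphi(E)=\sigma_n([M-\lambda I,b]+E)$. We claim that
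$$\varphi(E_0)>r/(4\Gamma).\tag{13}$$
Suppose not. Let $E_1$ minimize the continuous coercive function
$$\varphi(E)+\|E-E_0\|_1/(4\Gamma)$$
over $\mathcal V$. Comparison with $E_0$ gives $\|E_1-E_0\|_1\le r$ and $\varphi(E_1)\le\eta$. In particular, $\|E_1\|\le\eta$. By (12) and the PBH test, $\varphi(E_1)>0$.

Let $x\in\mathbb C^n$ and $y\in\mathbb C^{n+1}$ be unit left and right singular vectors for $\varphi(E_1)$. We show that
$$|x_i||y_j|\ge1/(2\Gamma)\qquad\text{for some }(i,j)\in S.\tag{14}$$
If $|y_{n+1}|\ge1/2$, take $j=n+1$ and a largest coordinate of $x$. Otherwise, the vector $y'$ of the first $n$ coordinates of $y$ has norm at least $1/2$. We also have
$$\|P_b(M-\lambda I)y'\|=\|P_b[M-\lambda I,b]\,y\|\le2\eta,\qquad\|x^*(M-\lambda I)\|\le2\eta .$$
Thus $Z=y'x^*/\|y'\|$ satisfies (10), and Proposition 2 gives (14).

For this position and small complex $z$, testing with $x$ yields
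$$\varphi(E_1+ze_ie_j^{\intercal})\le\|\varphi(E_1)y^*+z\bar x_ie_j^{\intercal}\|=\varphi(E_1)+\operatorname{Re}(z\bar x_iy_j)+o(|z|).$$
For a suitable phase of $z$, the value of $\varphi$ decreases at rate at least $1/(2\Gamma)$. The penalty increases at rate at most $1/(4\Gamma)$. This contradicts the choice of $E_1$ and proves (13).

The bound (13) holds for every $\lambda$, and $r/(4\Gamma)\ge n^{-O(1)}$ because $t\ge\delta$. Appending the other columns of $B$ cannot decrease $\sigma_n$. Rescaling by $\varepsilon$ completes the proof. $\square$

The next proof derives eigenvalue conditioning from the absence of nearby zeros of the discriminant. That idea also appears, for rank-one pencils, in Colbrook [10].

**Proof of Corollary 1.** After division by $\varepsilon$, we have $\|A\|\le a:=1/\varepsilon$. Construct $M$ and $S_0$ with $b=0$. Let $S$ consist of $S_0$ and the diagonal positions, and define $p,\eta,h,r$ by the same formulas as above.

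For square $E$ supported on $S$, let $f(E)$ be the discriminant of the characteristic polynomial of $M+E$. It has degree at most $n^2$. It is nonzero, as large distinct diagonal entries show. As before, there is a real $E_0$ with $\|E_0\|\le\eta/2$ such that $f$ has no zero in the complex ball $\|E-E_0\|_1\le r$.

On this ball, the eigenvalues $\lambda_1,\dots,\lambda_n$ of $M+E$ are distinct holomorphic functions bounded by $2a$. Let $\Pi_k$ be the spectral projectors of $M+E_0$. At $E_0$,
$$\partial\lambda_k/\partial E_{ij}=(\Pi_k)_{ji}\qquad((i,j)\in S).$$
Cauchy's estimate bounds these derivatives by $2a/r$. The matrix $\Pi_k/\|\Pi_k\|_F$ satisfies (10) at $\lambda_k(E_0)$. Hence
$$\|\Pi_k\|_F\le\kappa:=2a\Gamma/r .$$
The eigenvector matrix with unit columns therefore has condition number at most $n\kappa\le n^{O(1)}/\varepsilon$.

Now fix $k\ne l$, and let $g=|\lambda_k(E_0)-\lambda_l(E_0)|$. Suppose that $g\le\eta/\kappa$. The matrix $Z=\Pi_k-\Pi_l$ has $\|Z\|_F\ge1$. Its products with $M+E_0-\lambda_k(E_0)I$, on either side, have Frobenius norm at most $g\kappa\le\eta$. Thus $Z/\|Z\|_F$ satisfies (10), and some partial derivative of $\lambda_k-\lambda_l$ has modulus at least $1/\Gamma$.

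The function $\lambda_k-\lambda_l$ has a holomorphic square root on the ball, bounded by $2\sqrt a$. Cauchy's estimate for this square root gives
$$\frac1{2\Gamma\sqrt g}\le\frac{2\sqrt a}r .$$
In all cases, $g\ge\min\{\eta/\kappa,\ r^2/(16a\Gamma^2)\}\ge\varepsilon n^{-O(1)}$. Rescaling multiplies the gaps by $\varepsilon$ and leaves the eigenvectors unchanged. $\square$

**Remark 2.** The constants have not been optimized. The exponent produced by this proof is several hundred, and the constant in the number of entries is very large. Theorem 1 is an asymptotic guarantee, and we make no claim about practical performance or finite-precision arithmetic.

## VI. A Typical Example

**Example 1 (directed line network).** Let $n\ge3$ be odd, let $0<\varepsilon\le1$, and take
$$A=\sum_{j<n}e_je_{j+1}^{\intercal},\qquad b=e_1 .$$
The input enters at the downstream end of the line, so the system is uncontrollable.

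The pattern in the proof of [1, Theorem 3] adds weights $\theta_j$ at the positions $(j+1,j)$. Suppose that $|\theta_j|\le\varepsilon$. Define a row vector $u$ by $u_n=1$ and, for even $j$, by $u_j=0$ and $u_{j-1}=-\theta_ju_{j+1}$. Then $u(A+\Delta A)=0$ and $\|u\|\ge1$. Hence
$$r_{\bar c}(A+\Delta A,b)\le|u_1|\le\varepsilon^{(n-1)/2}.$$

Now use the single entry $\Delta A=\varepsilon e_ne_1^{\intercal}$ instead. If a unit row vector $u$ satisfies $\|u[A+\Delta A-\lambda I,b]\|=\rho$, then
$$|u_1|\le\rho,\qquad|\varepsilon u_n-\lambda u_1|\le\rho,\qquad|u_{j-1}-\lambda u_j|\le\rho\quad(j\ge2).$$
Propagate these inequalities from $u_1$ when $|\lambda|\ge1$, and from $u_n$ when $|\lambda|\le1$. In both cases, $|u_j|\le(n+1)\rho/\varepsilon$ for every $j$. Thus
$$r_{\bar c}(A+\Delta A,b)\ge\frac{\varepsilon}{(n+1)\sqrt n}.$$
Both patterns restore controllability, but for fixed $\varepsilon<1$ their margins differ exponentially in $n$.

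## VII. Conclusions

When any entry may be perturbed, every real system with at least one input can be given a CR of $\varepsilon/\mathrm{poly}(n)$ by a perturbation of norm at most $\varepsilon$ with $O(n\log n)$ entries. This is within a logarithmic factor of the worst-case number needed for controllability alone. With one input, the polynomial loss is necessary, and the positions must depend on the state matrix.

It remains open whether $O(n)$ entries suffice and what the best exponent of $n$ is. The case in which the perturbable entries are restricted to a prescribed set is not covered by these results.
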